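# Limits of Variance Correction for the Paired Test of Matrix Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing brain connectivity networks before and after a stimulus requires a variance correction for the dependence between two scans of the same subject. The correction of Ye, Xia and Li assumes that the normalized spatial and temporal traces of the between-scan covariance have a product $\tau$ bounded away from zero. In this article, we determine how far this assumption can be weakened. We consider paired matrix normal data with $n\ge4$ subjects, $p$ regions and $q$ time points. The spatial graphs are unknown and of bounded degree, the within-scan temporal covariances are known, and the between-scan covariance is unknown. Under mild dimension and eigenvalue conditions, we obtain the minimax rate for estimating the correction, with an estimator that adapts to both traces. For fixed $n$ and $q\asymp p$, the accuracy $o_p(1/\log p)$ used by the paired test is attainable if and only if $\tau\gg(\log p/p)^{1/2}$. Testing needs much less. In the same regime, an isolated change in a weak link can be detected at the known-variance boundary when $\tau\gg\log p/p$. When $\tau\ll\log p/p$, every procedure that controls the false discovery rate misses some changes above that boundary.

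**Keywords:** Brain connectivity analysis; Detection boundary; Matrix-variate normal distribution; Minimax lower bound; Paired samples; Variance correction.

## 1 Introduction

A functional brain scan is usually summarized by a region by time matrix, and its connectivity network by the partial correlations between regions. Many studies scan each subject twice and ask which links have changed. The two scans are dependent, so the variance of an estimated change can be well above or below its value for independent samples.

Link-wise tests for matrix normal data were developed by Xia and Li (2017) for one sample and by Xia and Li (2019) for two independent samples. Ye, Xia and Li (2019), henceforth YXL, treated paired samples whose between-scan covariance is a Kronecker product. They estimated the scaled variances with uniform error $o_p(1/\log p)$, and based their false discovery rate (FDR) analysis on this accuracy. Their condition (A1)(iii) keeps the product of the normalized spatial and temporal traces away from zero, and they regard it as a technical convenience. They give no lower bound, and leave the theory of power open.

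The trace condition deserves a closer look. A large spatial trace means that a region resembles itself in the second scan. A large temporal trace means that the $l$th time point of one scan resembles the $l$th time point of the other, which is hard to justify for resting-state scans taken months apart. Related lower bounds do not settle what either trace contributes. Cai and Ma (2013), Ramdas et al. (2016) and Chen and Liu (2018) study global tests of covariance structure or independence. Wang and Hu (2026) bound the divergence from independence of Gaussian samples linked by an unknown rotation. The present problem concerns individual links when all other regions can be pooled to learn the temporal dependence.

In this article, we show that two quantities govern the problem. If the normalized spatial and temporal traces are at least $s$ and $t$, they are

$$m=n(1+ps^2),\qquad N=n\min(q,\;m+qt^2). \tag{1}$$

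Under the regularity conditions in the appendix, and for $s\le1/16$ and $t\le1/2$, the minimax error of the variance correction has order

$$\psi=\min\{1,\;(\log p/N)^{1/2}+1/m\}. \tag{2}$$

A spatial trace of constant order therefore suffices by itself. Without a spatial trace, the worst-case error is at least of order $1/n$, however many regions and time points are pooled. For testing an isolated change in a weak link, the transition occurs at $N\asymp\log p$, and the term $1/m$ plays no role. Hence the power gain from pairing can remain available when no uniformly consistent variance estimator exists. To our knowledge, these are the first lower bounds that quantify the role of the two traces.

Section 2 formulates the problem and constructs the estimator and the test. Section 3 states the upper and lower bounds, and Section 4 gives examples. Conditions, lemmas and proofs are in the appendix.

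## 2 Paired test

### 2.1 Problem formulation

We observe $n$ independent pairs $\{X_k^{(1)},X_k^{(2)}\}$ of jointly Gaussian, centered $p\times q$ matrices. Let $\Sigma_{T_\nu}$ be the temporal covariance of scan $\nu=1,2$, and put $Y_k^{(\nu)}=X_k^{(\nu)}\Sigma_{T_\nu}^{-1/2}$. The model of YXL is

$$\operatorname{cov}\{Y^{(\nu)}_{k,il},Y^{(\nu)}_{k,jl'}\}=\Sigma_{\nu,ij}1(l=l'),\qquad \operatorname{cov}\{Y^{(1)}_{k,il},Y^{(2)}_{k,jl'}\}=S_{ij}B_{ll'}.$$

Both $S$ and $B$ are unknown. We fix their scale by $\|B\|_F^2=q$, taking $S=0$ and $B=I$ for independent scans. The normalized traces are

$$\tau_S=|\operatorname{tr}S|/p,\qquad \tau_T=|\operatorname{tr}B|/q\le1.$$

Condition (A1)(iii) of YXL says that $\tau_S\tau_T$ is bounded away from zero.

Write $\Omega_\nu=\Sigma_\nu^{-1}=(\omega_{\nu,ij})$ and $\rho_{\nu,ij}=\omega_{\nu,ij}/(\omega_{\nu,ii}\omega_{\nu,jj})^{1/2}$. The null hypotheses are $\Delta_{ij}:=\rho_{1,ij}-\rho_{2,ij}=0$ for $i<j$. Define

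$$x_{\nu,i}=\frac{\Omega_\nu e_i}{\omega_{\nu,ii}^{1/2}},\qquad a_{ij}=x_{1,i}^\top Sx_{2,j},\qquad U_{\nu,ij}=\frac1{nq}\sum_{k=1}^n x_{\nu,i}^\top Y_k^{(\nu)}Y_k^{(\nu)\top}x_{\nu,j}-\rho_{\nu,ij}.$$

The paired test is standardized by $\Theta_{ij}=\operatorname{var}(U_{1,ij}-U_{2,ij})$. In this notation, the variance formula of YXL is

$$nq\,\Theta_{ij}=2+\rho_{1,ij}^2+\rho_{2,ij}^2-2C_{ij},\qquad C_{ij}=a_{ii}a_{jj}+a_{ij}a_{ji}. \tag{3}$$

We study estimation of the correction $C$ under the loss $\|\hat C-C\|_{\max}=\max_{i<j}|\hat C_{ij}-C_{ij}|$. Since $\|\Omega_1^{1/2}S\Omega_2^{1/2}\|\,\|B\|\le1$ and $\|B\|\ge1$, we have $|a_{ij}|\le1$ and $|C_{ij}|\le2$.

Throughout, $\|\cdot\|$ is the spectral norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and

$$L=\log p,\qquad \epsilon=\{L/(nq)\}^{1/2},\qquad \eta=L^{1/2}/n.$$

### 2.2 Variance correction

Form four disjoint groups of $n_0=\lfloor n/4\rfloor$ subjects. Group 1 supplies positive definite pilot estimates $\hat\Omega_\nu$ and $\hat\Sigma_{T_\nu}$. Substituting them gives $\hat x_{\nu,i}$ and $\hat Y_k^{(\nu)}$. Their accuracy is measured by

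$$D_\nu=\Sigma_{T_\nu}^{1/2}\hat\Sigma_{T_\nu}^{-1/2},\qquad \delta=\max_\nu\{\|\hat\Omega_\nu-\Omega_\nu\|+\|D_\nu-I\|\}.$$

For $p\times p$ matrices $F$ and $G$, let

$$H_j(F)=\frac1{n_0}\sum_{k\in\text{group }j}\hat Y_k^{(1)\top}F\hat Y_k^{(2)},\qquad V(F)=\frac{\operatorname{tr}H_2(F)}q,\qquad Q(F,G)=\frac{\langle H_3(F),H_4(G)\rangle}q.$$

Let $u$ range over $\{0\}\cup\{1,\dots,p\}^2$. Put $F_0=p^{-1/2}I$ and $F_{ij}=\hat x_{1,i}\hat x_{2,j}^\top$, and abbreviate $V_u=V(F_u)$ and $Q_{u,v}=Q(F_u,F_v)$. With exact pilots and $a_0=p^{-1/2}\operatorname{tr}S$, the means of $V_u$ and $Q_{u,v}$ are $a_u\operatorname{tr}B/q$ and $a_ua_v$.

The first estimator exploits the spatial trace:

$$\hat C^S_{ij}=\frac{Q_{ii,jj}+Q_{ij,ji}+Q_{ii,0}Q_{jj,0}+Q_{ij,0}Q_{ji,0}}{\hat h^2},\qquad \hat h^2=1+\max(Q_{0,0},0).$$

The second exploits the temporal trace. For an integer $K\ge1$, let $\mathcal K$ contain the $K$ indices with the largest $|V_u|$. Set

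$$w_u=V_u\Big/\Big(\sum_{v\in\mathcal K}V_v^2\Big)^{1/2},\qquad G=\sum_{u\in\mathcal K}w_uF_u,\qquad \hat C^T_{ij}=(w_{ii}w_{jj}+w_{ij}w_{ji})\,Q(G,G).$$

Truncate both estimators to $[-3,3]$. The final estimator $\hat C_{ij}$ is the point closest to $\hat C^T_{ij}$ in the interval

$$\hat C^S_{ij}\pm M_1(\epsilon+\eta/\hat h), \tag{4}$$

where $M_1$ is a constant. We call a link $i<j$ *exceptional* if $\mathcal K$ contains both $(i,i)$ and $(j,j)$, or both $(i,j)$ and $(j,i)$. The set $\mathcal E$ of such links has fewer than $K^2$ elements.

Two remarks are in order. First, the estimator of YXL divides by an estimate of $\tau_T^2$, whereas the denominator of $\hat C^S$ is at least one. Second, multiplying statistics from different subjects is a familiar way to remove the bias of a squared norm; see Li and Chen (2012). Here it removes the restriction $q=o(np/L^2)$ that YXL impose in order to estimate $B$.

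### 2.3 Multiple testing

Let $\hat\Sigma_\nu=(nq)^{-1}\sum_k\hat Y_k^{(\nu)}\hat Y_k^{(\nu)\top}$. We obtain $\hat\rho_{\nu,ij}$ by rescaling the debiased matrix $2\hat\Omega_\nu-\hat\Omega_\nu\hat\Sigma_\nu\hat\Omega_\nu$ of Janková and van de Geer (2015) to have unit diagonal.

Fix a slack $\xi>0$. For a link outside $\mathcal E$, reject when

$$|\hat\rho_{1,ij}-\hat\rho_{2,ij}|>\epsilon\Big\{2(2-2\hat C_{ij})_+^{1/2}+\xi+K(|\hat\rho_{1,ij}|+|\hat\rho_{2,ij}|)\Big\}. \tag{5}$$

For a link in $\mathcal E$, recompute $\hat\Sigma_\nu$ from group 3 alone, and apply (5) without the first term in braces. The variances of these links may be impossible to estimate, but there are too few of them to need a multiplicity adjustment.

Our benchmark is the oracle test that knows $\Theta_{ij}$ and rejects when $|\hat\rho_{1,ij}-\hat\rho_{2,ij}|\ge2(\Theta_{ij}L)^{1/2}$. This is the largest threshold in the procedure of YXL and, to first order, the one relevant to an isolated change.

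## 3 Theory

The regularity conditions (B1)–(B3) are listed in Appendix A. We begin with a bound that holds for arbitrary pilots and does not require knowledge of either trace.

**Proposition 1.** *Suppose (B1) and (B2) hold. Condition on pilots satisfying $\|D_\nu-I\|_F\le1$ for $\nu=1,2$, and evaluate (1) at $(s,t)=(\tau_S,\tau_T)$. For each $\alpha\in(0,1)$, there are constants $M_1,M_2$, depending only on $\alpha$ and $c_0$, such that for each $K$, with probability at least $1-\alpha$,*

$$\|\hat C-C\|_{\max}\le M_2\{(KL/N)^{1/2}+m^{-1}+\delta\},$$

$$\max_{(i,j)\notin\mathcal E}|\hat C_{ij}-C_{ij}|\le M_2\{(KL/N)^{1/2}+K^{-1/2}+\delta\}.$$

Let $\mathcal P(s,t)$ consist of the distributions that satisfy (B2), (B3), $\tau_S\ge s$ and $\tau_T\ge t$. The numbers $n,q,s,t$ may depend on $p$. From now on, we use the pilots of Lemma 4 and define $m,N,\psi$ by (1) and (2). The next theorem gives the minimax rate.

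**Theorem 1.** *Suppose (B1) holds.*

*(i) For each $\alpha\in(0,1)$, there is a constant $M$ such that the estimator of Proposition 1 with $K=1$ satisfies*

$$\limsup_{p\to\infty}\ \sup_{\mathcal P(s,t)}\mathbb P(\|\hat C-C\|_{\max}>M\psi)\le\alpha.$$

*(ii) If $0\le s\le1/16$ and $0\le t\le1/2$, then for an absolute constant $c>0$ and all large $p$,*

$$\inf_{\tilde C}\ \sup_{\mathcal P(s,t)}\mathbb P(\|\tilde C-C\|_{\max}\ge c\psi)\ge1/4,$$

*where the infimum is over all estimators. This remains true when $\Sigma_1=\Sigma_2=I$ is known and all canonical correlations between the scans are at most $1/2$.*

By (3) and Lemma 4, the same rate holds for $nq\,\Theta_{ij}$. For $s,t$ as in part (ii), uniform accuracy $o_p(1/L)$ is therefore attainable if and only if $N/L^3\to\infty$ and $m/L\to\infty$. Sufficiency follows by letting $\alpha$ decrease slowly in part (i).

The next theorem shows that testing has a weaker requirement.

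**Theorem 2.** *Suppose (B1) holds, and fix $\alpha\in(0,1)$.*

*(i) Suppose $N/L\to\infty$. For each $\xi>0$, there is a fixed $K$ such that the following holds uniformly over $\mathcal P(s,t)$. The procedure of Section 2.3 has family-wise error rate, and hence FDR, at most $\alpha+o(1)$. Each link satisfying*

$$\min(|\rho_{1,ij}|,|\rho_{2,ij}|)=o(1),\qquad |\Delta_{ij}|\ge2(\Theta_{ij}L)^{1/2}+2\xi\epsilon$$

*is rejected with probability at least $1-\alpha-o(1)$.*

*(ii) Suppose $N/L\to0$, $0\le s\le1/16$ and $0\le t\le1/2$. Fix $\lambda\in(4,8)$. For every procedure with FDR at most $\alpha+o(1)$ uniformly over $\mathcal P(s,t)$, there are distributions in $\mathcal P(s,t)$ with exactly one changed link, satisfying*

$$\rho_{1,ij}=-\rho_{2,ij}=\lambda^{1/2}\epsilon/2,\qquad \liminf_{p\to\infty}|\Delta_{ij}|/(\Theta_{ij}L)^{1/2}>2,$$

*under which the probability of making any rejection is at most $\alpha+o(1)$.*

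Part (i) covers links that appear or disappear between scans. In part (ii), the oracle detects the change with probability tending to one. The change can be arbitrarily close to $8^{1/2}\epsilon$, which is the threshold of the test with no variance correction.

Finally, we express the results in terms of the product in (A1)(iii).

**Corollary 1.** *For $0\le\tau\le1/32$, Theorems 1 and 2 hold over the class defined by (B2), (B3) and $\tau_S\tau_T\ge\tau$, with $m$ and $N$ replaced by*

$$m_\tau=n(1+p\tau^2),\qquad N_\tau=\min\{nq,\;n^2+\tau(n^3pq)^{1/2}+\tau^2nq\}.$$

## 4 Examples

Table 1 specializes Corollary 1 to a fixed number of subjects and $q\asymp p$. In this regime, accuracy $o_p(1/L)$ is attainable exactly when $\tau\gg(L/p)^{1/2}$.

**Table 1.** Consequences of weakening (A1)(iii), for fixed $n\ge4$ and $q\asymp p$.

| Range of $\tau$ | Order of minimax error | Oracle boundary, as in Theorem 2 |
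|---|---|---|
| $\tau\ll L/p$ | $1$ | not attainable |
| $L/p\ll\tau\lesssim p^{-1/2}$ | $1$ | attainable |
| $p^{-1/2}\lesssim\tau\lesssim(pL)^{-1/3}$ | $1/(p\tau^2)$ | attainable |
| $\tau\gtrsim(pL)^{-1/3}$ | $\{L/(p\tau)\}^{1/2}$ | attainable |

The product $\tau$ hides an asymmetry between the traces. Take $S$ to be a fixed nonzero multiple of $\Sigma_1$ and $B$ a diagonal sign matrix, as in Setting I of YXL. Now shift the whitened time points of the second scan cyclically by one place. Every $\Theta_{ij}$ is unchanged, but $\tau_T=0$ and (A1)(iii) fails. Under (B1)–(B3), Theorem 1 still gives error of order $[L/\{n\min(q,np)\}]^{1/2}$. When $q\le np$, the shift costs nothing in rate.

Conversely, take $s=0$. Even with $t=1/2$, the minimax error is at least of order $1/n$. Accuracy $o_p(1/L)$ then requires $n\gg L$, whatever the length of the scans.

# Appendix

## A Regularity conditions

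**(B1)** $p\to\infty$, $n\ge4$, $q\ge\log p$ and $nq\ge(\log p)^3$.

**(B2)** The eigenvalues of $\Omega_1$ and $\Omega_2$ lie in $[c_0^{-1},c_0]$ for a constant $c_0>1$.

**(B3)** Each row of $\Omega_1$ and $\Omega_2$ has at most $k_0$ nonzero entries, for a constant $k_0\ge2$. The matrices $\Sigma_{T_1}$ and $\Sigma_{T_2}$ are known.

Condition (B1) allows fixed $n$ and implies $\epsilon\to0$. Condition (B3) enters the upper bounds only through Lemma 4. The lower bounds automatically persist when the temporal covariances are unknown.

## B Technical lemmas

Write $\Phi$ for a standard Gaussian law of the appropriate dimension, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Lemma 1.** *Let $O$ be Haar distributed on the orthogonal group $O(d)$. Given $O$, let $(y_i,y_i')$ be finitely many independent, jointly Gaussian pairs of standard normal $d$-vectors, with cross-covariances $g_iO$, where $0\le g_i\le\bar g<1$. Their unconditional law $P$ satisfies*

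$$\mathrm{KL}(P,\Phi)\le\Big(\sum_ig_i^2\Big)^2\Big/(1-\bar g^4).$$

*Proof.* By Mehler's formula, the likelihood ratios for two rotations $O,O'$ have inner product $\prod_i\det(I-g_i^2O^\top O')^{-1}$ in $L^2(\Phi)$. Hence

$$1+\chi^2(P,\Phi)=\mathbb E\prod_i\det(I-g_i^2O)^{-1}.$$

By Molien's formula, the coefficient of $\prod_ig_i^{2k_i}$ is the dimension of the space of $O(d)$-invariant polynomials of degree $k_i$ in the $i$th vector argument. These polynomials are spanned by monomials in the pairwise inner products (Weyl, 1939). The expectation is therefore at most $\prod_{i\le j}(1-g_i^2g_j^2)^{-1}$. Now use $\mathrm{KL}\le\log(1+\chi^2)$. ∎

For equal $g_i$, this argument appears in Wang and Hu (2026).

We next define the mixtures used in all our lower bounds. Let $d=\lfloor q/2\rfloor$. Let $J(O)$ be the $q\times q$ matrix with $O$ in rows $1,\dots,d$ and columns $d+1,\dots,2d$, and zeros elsewhere. For nonnegative $g=(g_i)$, $b$ and $c$, consider $n$ pairs of scans with standard Gaussian marginals and cross-covariance

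$$\operatorname{diag}(g)\otimes\{bI+cJ(O)\}.$$

Let $P(g;b,c)$ be their law averaged over Haar $O$, and put $\mu(g)=n\sum_ig_i^2$. With $\beta^2=b^2+c^2d/q$, every component of the mixture has

$$\tau_S=\frac{\beta}{p}\sum_ig_i,\qquad \tau_T=\frac b\beta,\qquad C_{ij}=\beta^2g_ig_j. \tag{6}$$

**Lemma 2.** *Suppose all entries of $g$ and $g'$ are at most $\bar g/(b+c)$, where $\bar g<1$. With constants depending only on $\bar g$, and for any number of rows:*

*(i) $\mathrm{KL}\{P(g;b,c),P(g;b,0)\}\lesssim c^4\mu(g)^2$.*

*(ii) If $g$ and $g'$ have disjoint supports, then*

$$\mathrm{KL}\{P(g+g';b,c),P(g;b,c)\}\lesssim\mu(g')\{c^4\mu(g+g')+qb^2\}.$$

*Proof.* Consider row $i$ of one subject. Split its first $2d$ coordinates into halves, written $(y_1,y_2)$ in scan 1 and $(y_1',y_2')$ in scan 2. Replace $y_1$ and $y_2'$ by

$$\frac{y_1-g_ib\,y_1'}{(1-g_i^2b^2)^{1/2}},\qquad \frac{y_2'-g_ib\,y_2}{(1-g_i^2b^2)^{1/2}}.$$

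This map is invertible and does not depend on $c$ or $O$. Given $O$, the two new vectors are standard normal with cross-covariance $\tilde g_iO$, where $\tilde g_i=g_ic/(1-g_i^2b^2)$. They are independent of the remaining coordinates, whose law involves neither $c$ nor $O$. Since $\tilde g_i\le\bar g$ and $\tilde g_i\lesssim g_ic$, Lemma 1 gives (i).

The log density of $P(g;b,0)$ relative to $\Phi$ involves only squares and products at equal time points. As $J(O)$ has zero diagonal, the mean of this log density does not depend on $c$. Therefore

$$\mathrm{KL}\{P(g;b,c),\Phi\}=\mathrm{KL}\{P(g;b,c),P(g;b,0)\}-\frac{nq}2\sum_i\log(1-g_i^2b^2)\lesssim c^4\mu(g)^2+qb^2\mu(g). \tag{7}$$

For (ii), assume $g'\ne0$. Let $Z_0$ and $Z_1$ be the data in the supports of $g$ and $g'$. The divergence to be bounded is $I=\mathbb E\,\mathrm{KL}\{\mathcal L(Z_1\mid Z_0),\Phi\}$.

Put $\mu=\mu(g+g')$ and $k=\lceil\mu/\mu(g')\rceil$. Append copies $Z_2,\dots,Z_k$ of $Z_1$ that are conditionally independent given the same $O$. The chain rule and convexity of divergence give

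$$\mathrm{KL}\{\mathcal L(Z_0,\dots,Z_k),\Phi\}\ge\sum_{j=1}^k\mathbb E\,\mathrm{KL}\{\mathcal L(Z_j\mid Z_0,\dots,Z_{j-1}),\Phi\}\ge kI.$$

The enlarged array has $\mu(g)+k\mu(g')\le2\mu$. By (7), $kI\lesssim c^4\mu^2+qb^2\mu$, which proves (ii). ∎

We use the following standard inequality. If $Z=z^\top Az-\operatorname{tr}A$, with $z$ standard normal and $A$ symmetric, then

$$\mathbb P\big[|Z|>\{2x\operatorname{var}(Z)\}^{1/2}+2\|A\|x\big]\le2e^{-x},\qquad x>0. \tag{8}$$

It follows by diagonalizing $A$ and using $\log\mathbb Ee^{v(z_1^2-1)}\le v^2/(1-2|v|)$, as in Laurent and Massart (2000).

**Lemma 3.** *Condition on the pilots, and suppose the joint covariance of $\{\hat Y^{(1)}_k,\hat Y^{(2)}_k\}$ has bounded norm. Put $W_j(F)=H_j(F)-\mathbb EH_j(F)$. For deterministic matrices $F,G,R$ with $\|F\|_F,\|G\|_F\lesssim1$, and for $2\le r\le2q$,*

$$\|\langle W_j(F),R\rangle\|_r\lesssim(r/n)^{1/2}\|R\|_F+(r/n)\|F\|\|R\|, \tag{9}$$

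$$q^{-1}\|\langle W_3(F),W_4(G)\rangle\|_r\lesssim r^{1/2}/n+r\|F\|\|G\|/n^2. \tag{10}$$

*Proof.* The variable in (9) is a centered Gaussian quadratic form. Its matrix has Frobenius norm $O(n^{-1/2}\|R\|_F)$ and spectral norm $O(\|F\|\|R\|/n)$, so (9) follows from (8).

Apply (9) with moment $2q$ to the matrices $vv'^\top$, where $v,v'$ range over a $1/4$-net of the unit sphere of size at most $9^q$. This gives

$$\big\|\,\|W_4(G)\|\,\big\|_r\lesssim(q/n)^{1/2}+q\|G\|/n.$$

For the Frobenius norm we decouple. Let $(Y,Y')$ be a pair of scans and $(Y_\circ,Y'_\circ)$ an independent copy. Put $Y_\pm=(Y\pm Y_\circ)/\sqrt2$, and define $Y'_\pm$ likewise. Then

$$Y^\top GY'-Y_\circ^\top GY'_\circ=Y_+^\top GY'_-+Y_-^\top GY'_+,$$

and each product on the right has independent factors. By Jensen's inequality, replacing $\mathbb EH_4(G)$ by an independent copy of $H_4(G)$ can only increase the moment. The same holds when independent noise is added to make each factor isotropic. Consequently,

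$$\big\|\,\|W_4(G)\|_F\big\|_r\lesssim n^{-1}\big\|\,\|Z^\top(I_{n_0}\otimes G)Z'\|_F\big\|_r,$$

where $Z,Z'$ are independent standard Gaussian matrices with $q$ columns. Gaussian concentration gives $\|\,\|RZ\|_F\|_r\lesssim q^{1/2}\|R\|_F$ for $r\le2q$. Applying this twice bounds the last display by $O(q/n^{1/2})$.

Finally, condition on group 4 and apply (9) with $R=W_4(G)$. The result is (10) plus a term of order $r/(n^{3/2}q^{1/2})$, which is $O(r^{1/2}/n)$. ∎

**Lemma 4.** *Suppose (B1)–(B3) hold. Take $\hat\Sigma_{T_\nu}=\Sigma_{T_\nu}$. Let $\hat\Omega_\nu$ be the CLIME estimator from the $n_0q$ columns of group 1, replaced by $I$ if it is not positive definite. For a constant $M_0$, with probability tending to one uniformly,*

$$\delta\le M_0\epsilon,\qquad |U_{\nu,ij}|\le M_0\epsilon,\qquad |\hat\rho_{\nu,ij}-\rho_{\nu,ij}+U_{\nu,ij}|\le M_0\epsilon(|\rho_{\nu,ij}|+\epsilon)$$

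*for all $\nu$ and $i<j$. The same holds when $\hat\Sigma_\nu$ and $U_\nu$ are computed from group 3.*

*Proof.* Omit $\nu$, and put $R=\hat\Omega-\Omega$ and $E=\hat\Sigma-\Sigma$. The maximum absolute row sum $\|\Omega\|_{L_1}$ is bounded. For such matrices with bounded row sparsity, and tuning parameter a large multiple of $\epsilon$, Cai, Liu and Luo (2011) show that $\|R\|_{L_1}\lesssim\epsilon$ with probability tending to one. By (8), all entries of $E$ are $O(\epsilon)$ with probability tending to one. On these events, entrywise,

$$2\hat\Omega-\hat\Omega\hat\Sigma\hat\Omega=\Omega-R\Sigma R-\hat\Omega E\hat\Omega=\Omega-\Omega E\Omega+O(\epsilon^2).$$

Since $(\Omega E\Omega)_{ij}=(\omega_{ii}\omega_{jj})^{1/2}U_{ij}$, rescaling by the diagonal proves the claim. ∎

## C Proofs

### C.1 Proof of Proposition 1

The error never exceeds 5, so we may assume that $\delta$ is below a small constant.

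*Step 1: removing the pilots.* Given the pilots, the scans $\hat Y^{(\nu)}_k=Y_k^{(\nu)}D_\nu$ have bounded joint covariance. Their cross-covariance is $\tilde S\otimes\tilde B$, where

$$\tilde B=D_1^\top BD_2/\beta,\qquad \tilde S=\beta S,\qquad \beta=q^{-1/2}\|D_1^\top BD_2\|_F=1+O(\delta).$$

Moreover,

$$|\operatorname{tr}(D_1^\top BD_2)-\operatorname{tr}B|\le q^{1/2}\|D_2D_1^\top-I\|_F\le3q^{1/2}.$$

Passing to $(\tilde S,\tilde B)$ thus changes $m$ and $N$ only by bounded factors. Also, $\langle F_{ij},\tilde S\rangle=a_{ij}+O(\delta)$. At the cost of $O(\delta)$ in the target, we drop the tildes and redefine $a_u=\langle F_u,S\rangle$, with $C$ given by (3). The new target lies in $[-3,3]$.

Changing the signs of both factors if necessary, assume $\operatorname{tr}B\ge0$. Put

$$h=(1+a_0^2)^{1/2},\qquad \zeta=\epsilon+\eta/h.$$

Then $m=nh^2$ and $1\le\|B\|\le q^{1/2}$. For $u\ne0$, we also have $|a_u|\,\|B\|\lesssim1$.

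*Step 2: a good event.* Expand $Q$ using $H_j(F)=\langle F,S\rangle B+W_j(F)$. Apply Lemma 3 with $r=2L$, followed by Markov's inequality and a union bound. Simultaneously for all $u,v$,

$$|V_u-\tau_Ta_u|\lesssim\epsilon, \tag{11}$$

$$|Q_{u,v}-a_ua_v|\lesssim(|a_u|+|a_v|)\epsilon+\epsilon^2\|B\|\big(|a_v|\|F_u\|+|a_u|\|F_v\|\big)+\eta+\eta^2\|F_u\|\|F_v\|. \tag{12}$$

The matrix $G$ is independent of groups 3 and 4. It satisfies $\|G\|_F\lesssim1$, because $\sum_{u\in\mathcal K}w_u^2=1$ and the matrices with columns $\hat x_{\nu,i}$ have bounded norm. Put $a_G=\langle G,S\rangle$. Lemma 3 with $r=2$ gives

$$|Q_{0,0}-a_0^2|\lesssim\frac h{(nq)^{1/2}}+\frac1n,\qquad |Q(G,G)-a_G^2|\lesssim\frac{|a_G|}{(nq)^{1/2}}+\frac1n. \tag{13}$$

With constants depending only on $\alpha$ and $c_0$, (11)–(13) hold together with probability at least $1-\alpha$. We work on this event.

*Step 3: the spatial estimator.* By (13), $|\hat h^2-h^2|\lesssim h\min(1,\zeta)$. Since $h,\hat h\ge1$, it follows that $\hat h\asymp h$.

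Suppose $\zeta\le1$. For $u,v\ne0$, (12) and $\eta\|F_0\|\le1$ give

$$|Q_{u,v}-a_ua_v|\lesssim\epsilon+\eta+\eta^2\lesssim h^2\zeta,\qquad |Q_{u,0}-a_ua_0|\lesssim h(\zeta+\epsilon^2\|B\|).$$

Using $|a_ua_0|\lesssim h/\|B\|$, we obtain

$$|Q_{u,0}Q_{v,0}-a_ua_va_0^2|\lesssim h^2(\zeta+\epsilon^2+\zeta^2+\epsilon^4q)\lesssim h^2\zeta,$$

because $\epsilon^3q\le1$ by (B1). The numerator of $\hat C^S_{ij}$ is therefore $h^2C_{ij}+O(h^2\zeta)$, and $\|\hat C^S-C\|_{\max}\lesssim\zeta$. For $\zeta>1$, truncation gives the same bound.

For large $M_1$, the interval (4) thus contains $C_{ij}$ and has length $O(\zeta)$. Hence

$$|\hat C_{ij}-C_{ij}|\lesssim\min\{\zeta,\;|\hat C^T_{ij}-C_{ij}|\}. \tag{14}$$

*Step 4: the temporal estimator.* Suppose $\tau_T>0$. By (11), $V_u/\tau_T=a_u+z_u$ with $|z_u|\le\kappa$, where $\kappa\asymp\epsilon/\tau_T$. Assume first that $K^{1/2}\kappa\le1$.

Put $A^2=\sum_{u\in\mathcal K}(a_u+z_u)^2$. For every $u$, we have $w_uA=a_u+z_u$ and $|w_u|\le1$. Also, $a_G=A-\sum_{u\in\mathcal K}w_uz_u$. It follows that

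$$|a_G-A|\le K^{1/2}\kappa,\qquad |w_ua_G-a_u|\le2K^{1/2}\kappa.$$

Furthermore, $h\le2+A$, and $|w_u|(1+A)\lesssim1$ for $u\ne0$. By (13), for $u,v\ne0$,

$$|w_uw_vQ(G,G)-a_ua_v|\lesssim K^{1/2}\epsilon/\tau_T+|w_uw_v|/n.$$

The last term is always $O\{1/(nh^2)\}=O(1/m)$. It is at most $K^{-1/2}$ if either index lies outside $\mathcal K$.

Thus the error of $\hat C^T_{ij}$ is $O(K^{1/2}\epsilon/\tau_T+1/m)$ for all links, and $O(K^{1/2}\epsilon/\tau_T+K^{-1/2})$ outside $\mathcal E$. These bounds are trivial if $K^{1/2}\kappa>1$ or $\tau_T=0$. Combine them with (14) and

$$\min(\zeta,\epsilon/\tau_T)\lesssim\Big[\frac L{n\max\{\min(q,m),\,q\tau_T^2\}}\Big]^{1/2}\lesssim(L/N)^{1/2}.$$

Both assertions follow. ∎

### C.2 Proof of Theorem 1

Part (i) follows from Proposition 1, Lemma 4 and $\epsilon\le(L/N)^{1/2}$. For part (ii), we treat the two terms of $\psi$ separately. By (6), the target is constant over the components of each mixture, so it suffices to bound the error under the mixtures. All canonical correlations below are at most $1/2$.

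*The term $1/m$.* Take $g=(1/4,1/4,s,\dots,s)$, so that $\mu(g)\le m$. Compare $P(g;1,0)$ with $P(g;1,c)$, where $c^2=c_1/m$ and $c_1\le1$. In both cases $1\le\beta^2\le3/2$, so all components lie in $\mathcal P(s,t)$.

The two values of $C_{12}$ differ by $c^2d/(16q)\ge c_1/(48m)$. By Lemma 2(i), the divergence is $O(c_1^2)$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the mixtures, every estimator therefore has error at least $c_1/(96m)$ with probability at least $1/4$.

*The term $(L/N)^{1/2}$.* Let $\mathcal J$ be the last $\lfloor p/2\rfloor$ regions. Define $g^0$ to be $1/4$ at region 1, zero on $\mathcal J$, and $4s$ elsewhere. For $j\in\mathcal J$, put

$$g^j=g^0+ze_j,\qquad z^2=\min(1/16,\;c_2L/N).$$

Choose $(b,c)=(t,1)$ if $m+qt^2\le q$, and $(b,c)=(1,0)$ otherwise. In both cases $1/3\le\beta^2\le1$ and $\sum_ig_i^0\ge2sp$, so all components lie in $\mathcal P(s,t)$. Since $\mu(g^j)\lesssim m$, Lemma 2(ii) gives

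$$\mathrm{KL}\{P(g^j;b,c),P(g^0;b,c)\}\lesssim z^2N\le c_2L.$$

Under hypothesis $j$, we have $C_{1j}=\beta^2z/4\ge z/12$, while $C_{1j'}=0$ for every other $j'\in\mathcal J$. An estimator with error below $z/24$ therefore identifies $j$. By Fano's inequality, its average probability of failure is at least

$$1-\{O(c_2L)+\log2\}/\log|\mathcal J|.$$

This exceeds $1/4$ for small $c_2$ and large $p$. Taking the larger of the two lower bounds proves the theorem. ∎

### C.3 Proof of Theorem 2

*Part (i).* Write $Z_{ij}=U_{1,ij}-U_{2,ij}$, $\bar\rho_{ij}=|\rho_{1,ij}|+|\rho_{2,ij}|$ and $\hat\Delta_{ij}=\hat\rho_{1,ij}-\hat\rho_{2,ij}$. The quadratic form $Z_{ij}$ has variance $\Theta_{ij}\le8/(nq)$, and its matrix has spectral norm $O\{1/(nq)\}$. Apply (8) with $x=2L+L^{1/2}$, together with Lemma 4. With probability tending to one, for all links,

$$|Z_{ij}|\le2(\Theta_{ij}L)^{1/2}+o(\epsilon),\qquad |\hat\Delta_{ij}-\Delta_{ij}+Z_{ij}|\le\epsilon\{M_0\bar\rho_{ij}+o(1)\}. \tag{15}$$

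Since $N/L\to\infty$, Proposition 1 allows us to fix $K\ge M_0+2$ so that

$$\max_{(i,j)\notin\mathcal E}2(2|\hat C_{ij}-C_{ij}|)^{1/2}\le\xi/2$$

with probability at least $1-\alpha-o(1)$. Let $T_{ij}$ be the right side of (5). On these events, (3) and $|x^{1/2}-y_+^{1/2}|\le|x-y|^{1/2}$ give, outside $\mathcal E$,

$$\frac\xi2+(K-2)\bar\rho_{ij}-o(1)\le\frac{T_{ij}-2(\Theta_{ij}L)^{1/2}}\epsilon\le\frac{3\xi}2+(K+2)\bar\rho_{ij}+o(1). \tag{16}$$

By (15) and (16), no true null outside $\mathcal E$ is rejected.

The set $\mathcal E$ has bounded size and is independent of group 3. By Chebyshev's inequality, the group 3 versions of $Z_{ij}$ are $O_p\{(nq)^{-1/2}\}=o_p(\epsilon)$ on $\mathcal E$. Lemma 4 then shows that, with probability tending to one, no true null in $\mathcal E$ is rejected.

Now fix a link as in the statement. Both versions of $Z_{ij}$ are $o_p(\epsilon)$, and $\bar\rho_{ij}\le|\Delta_{ij}|+o(1)$. The upper bound in (16) also holds for the threshold used on $\mathcal E$. The statistic therefore exceeds its threshold by at least

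$$\{1-O(\epsilon)\}|\Delta_{ij}|-2(\Theta_{ij}L)^{1/2}-\{3\xi/2+o_p(1)\}\epsilon\ \ge\ \{\xi/2-o_p(1)\}\epsilon.$$

This proves part (i).

*Part (ii).* Since $nq\ge L^3$ and $N=o(L)$, we have $N=n(m+qt^2)$ for large $p$, and $t\to0$. Take $g^0$ and $\mathcal J$ from Section C.2, and put $P_0=P(g^0;t,1)$. Every null hypothesis is true under each component of $P_0$. The probability of any rejection under $P_0$ is thus at most $\alpha+o(1)$.

Fix $g_*\in(0,1)$ with $\lambda>8-4g_*^2$, and let $\theta=\lambda^{1/2}\epsilon$. For a pair $e=\{i,j\}\subset\mathcal J$, define $P_e$ in two steps. First draw the data from $P\{g^0+g_*(e_i+e_j);t,1\}$. Then multiply scan $\nu$ on the left by $\Sigma_\nu^{1/2}$, where

$$\Sigma_\nu=I+(-1)^\nu(\theta/2)(e_ie_j^\top+e_je_i^\top).$$

For large $p$, the quantity $g_*(1+t)$ stays below a constant less than one, so Lemma 2 applies. On the block $e$, we have $\Sigma_1^{1/2}\Sigma_2^{1/2}=(1-\theta^2/4)^{1/2}I$. The spatial factor of the cross-covariance therefore stays diagonal and nonnegative, and all components of $P_e$ lie in $\mathcal P(s,t)$.

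Only link $e$ changes, with $\rho_{1,ij}=-\rho_{2,ij}=\theta/2$. As $\beta^2\to1/2$, formula (3) gives $nq\,\Theta_{ij}\to2-g_*^2$. Hence

$$\Delta_{ij}^2/(\Theta_{ij}L)\to\lambda/(2-g_*^2)>4.$$

It remains to prove that the average of the $P_e$ approaches $P_0$ in total variation.

Let $Z_0$ denote the rows outside $\mathcal J$. Put $\Lambda_e=dP_e/dP_0$ and $\Lambda_i=\mathbb E_0(\Lambda_e\mid Z_0,\text{row }i)$. The latter is the likelihood ratio for adding one row of strength $g_*(1-\theta^2/4)^{1/2}$, so it does not depend on $j$. Let $P_e'$ be defined like $P_e$ with $g_*=0$. Lemma 2(ii), and invariance of divergence under invertible maps, give

$$\mathbb E_e\log\Lambda_i\lesssim N,\qquad \mathrm{KL}(P_e,P_e')\lesssim N.$$

Under the numerator law, the positive part of a log likelihood ratio has mean at most $\mathrm{KL}+1$. Thus the positive parts of $\log\Lambda_i$ and $\log(dP_e/dP_e')$ are $o_p(L)$ under $P_e$.

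Next, $\log(dP_e'/dP_0)$ is the sum of one term for each scan. Under $P_e$, each term has mean $-(nq/2)\log(1-\theta^2/4)=\{\lambda/8+o(1)\}L$ and variance $nq\theta^2/4=O(L)$. Consequently,

$$\log\Lambda_e\le\{\lambda/4+o_p(1)\}L.$$

Choose $\kappa>0$ with $\lambda/4<2-\kappa$, and define

$$\tilde\Lambda_e=\Lambda_e\,1\{\Lambda_e\le p^{2-\kappa},\ \Lambda_i\le p^{1/2},\ \Lambda_j\le p^{1/2}\}.$$

The preceding bounds show that $\mathbb E_0(\Lambda_e-\tilde\Lambda_e)\to0$.

Under $P_0$, the rows in $\mathcal J$ are independent of each other and of $Z_0$. Given $Z_0$, the variables $\tilde\Lambda_e$ for disjoint pairs are therefore independent. For equal or overlapping pairs,

$$\mathbb E_0\tilde\Lambda_e^2\le p^{2-\kappa},\qquad \mathbb E_0\tilde\Lambda_{\{i,j\}}\tilde\Lambda_{\{i,j'\}}\le\mathbb E_0\{\Lambda_i^2\,1(\Lambda_i\le p^{1/2})\}\le p^{1/2}.$$

The expected conditional variance of the average of the $\tilde\Lambda_e$, given $Z_0$, is thus $O(p^{-\kappa}+p^{-1/2})$. Its conditional mean tends to one in $L^1(P_0)$, because $\mathbb E_0(\Lambda_e\mid Z_0)=1$.

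It follows that the average of the $\Lambda_e$ tends to one in $L^1(P_0)$. The average probability of any rejection under the $P_e$ is at most $\alpha+o(1)$, and some component satisfies the same bound. ∎

### C.4 Proof of Corollary 1

Since $\tau_T\le1$ and $\tau_S\le c_0$, the condition $\tau_S\tau_T\ge\tau$ implies $\tau_S\ge\tau$ and $\tau_T\ge\tau/c_0$. It also implies

$$n^2p\tau_S^2+nq\tau_T^2\ge2\tau(n^3pq)^{1/2}.$$

Hence $m\ge m_\tau$ and $N\gtrsim N_\tau$ at the true traces. The upper bounds follow, because neither procedure uses $s$ or $t$.

For the lower bounds, we use subclasses $\mathcal P(s,t)$ with $st=\tau$. If $\tau=0$, take $s=t=0$. Otherwise, the choice $(s,t)=(2\tau,1/2)$ gives $m\le4m_\tau$.

To obtain $N\lesssim N_\tau$, put $t_*=(\tau^2np/q)^{1/4}$. Let $t$ be the point of $[16\tau,1/2]$ closest to $t_*$, and let $s=\tau/t\le1/16$. There are three cases.

- If $t=t_*$, then $n^2ps^2+nqt^2=2\tau(n^3pq)^{1/2}$.
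- If $t_*<16\tau$, then $n^2ps^2\le nqt^2=256\tau^2nq$.
- If $t_*>1/2$, then $N_\tau\ge nq/4\ge N/4$.

In each case $N\lesssim N_\tau$, so the lower bounds of Theorems 1 and 2 apply. ∎
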